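\documentclass[10pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\px}{\boldsymbol{x}}
\newcommand{\py}{\boldsymbol{y}}
\newcommand{\pz}{\boldsymbol{z}}
\newcommand{\pv}{\boldsymbol{v}}
\newcommand{\pw}{\boldsymbol{w}}

\title{An Erd\H{o}s--Szekeres Theorem for Euclidean Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preference profile is $d$-Euclidean if its voters and alternatives can be represented by points of $\R^d$ so that each voter ranks the alternatives by increasing distance. Once there are $n>d$ voters, some profiles have no such representation. We ask how many of the $m$ alternatives can always be kept so that the remaining profile is $d$-Euclidean. For fixed $n>d$ the answer is $m^{\alpha+o(1)}$, and we show that the exponent $\alpha$ has a threshold at $d=n/2$. For $d\ge n/2$ it equals $1/(n-d+1)$ up to a factor of four. For $d\le(1/2-\varepsilon)n$, with $\varepsilon>0$ fixed, it is exponentially small in $n$: it equals $2^{1-n}\sum_{i<d}\binom{n-1}{i}$ up to a factor of $O(\log^2 n)$. For group-separable profiles, the latter expression is the exact exponent for all $n>d$.
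\end{abstract}

\section{Introduction}\label{sec:intro}

In the spatial model of preferences, voters and alternatives are points of $\R^d$, and each voter likes nearer alternatives better~\cite{Coombs}. A profile that arises in this way is called \emph{$d$-Euclidean}. A basic question is how much this model can explain when nothing is assumed about the preferences.

Bogomolnaia and Laslier~\cite{BL} prove that $d$ dimensions accommodate any $d$ voters, and they give a profile with $d+1$ voters and $2^{d+1}$ alternatives that is not $d$-Euclidean. Bulteau and Chen~\cite{BC} show by computer that this example is smallest for $d=2$: three voters and seven alternatives always fit into the plane. Beyond such sizes, a representation of the whole profile cannot be taken for granted. Deciding whether one exists is $\exists\R$-complete for each $d\ge2$~\cite{Peters}, and most profiles in the PrefLib collection have none in the plane~\cite{DKPS}. A standard response, studied algorithmically for other restricted domains~\cite{BCW}, is to delete alternatives.

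We study how many alternatives survive in the worst case. Let $g_{n,d}(m)$ be the largest $k$ such that every profile with $n$ voters and $m$ alternatives has a $d$-Euclidean restriction to $k$ alternatives. In this notation, the results above give $g_{3,2}(7)=g_{3,2}(8)=7$. The Erd\H{o}s--Szekeres theorem~\cite{ES} states that any two rankings of $m$ alternatives are equal or opposite on at least $\sqrt m$ of them. Applying it $n-d$ times yields $g_{n,d}(m)\ge m^{2^{-(n-d)}}$. For simultaneously monotone subsequences such repeated square roots are unavoidable, by a result of de Bruijn (see~\cite{Kruskal}). We know of no earlier bound with a better exponent for $g_{n,d}$.

It turns out that the exponential loss disappears when the dimension reaches half the number of voters. To state the result, let
\[
 W(n,d)\coloneqq 2^{1-n}\sum_{i=0}^{d-1}\binom{n-1}{i}.
\]
This is Wendel's probability that $n$ uniformly random unit vectors of $\R^d$ lie in a common hemisphere~\cite{Wendel}.

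\begin{theorem}\label{thm:main}
Let $1\le d<n$. The limit $\alpha(n,d)\coloneqq\lim_{m\to\infty}\log g_{n,d}(m)/\log m$ exists, and $g_{n,d}(m)\ge m^{\alpha(n,d)}$ for every $m$. Moreover:
\begin{enumerate}
\item[(i)] $W(n,d)/n\le\alpha(n,d)\le\min\{W(n,d),\,1/(n-d+1)\}$.
\item[(ii)] If $d\ge n/2$, then $\alpha(n,d)\ge 1/(4(n-d))$.
\item[(iii)] If $d=(1/2-\varepsilon)n$ with $\varepsilon>0$, then $\alpha(n,d)\ge c\,\varepsilon^2\,W(n,d)/\log^2 n$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Thus, for $d\ge n/2$, any $k^{4(n-d)}$ alternatives include $k$ that can be embedded. For $d\le0.49n$, the corresponding power of $k$ is exponential in $n$. Table~\ref{tab:overview} summarizes the consequences. The two upper bounds in (i) come from different profiles. Above the threshold, independent random rankings are close to the worst case. Below it, hierarchically structured rankings are far worse than random ones. We obtain the exact value of $\alpha(n,d)$ only for $d=1$ and $d=n-1$.

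\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Dimension & Exponent from Erd\H{o}s--Szekeres & Exponent $\alpha(n,d)$\\ \hline
$d=1$ & $2^{1-n}$ & $2^{1-n}$\\
$d=2$, $n\to\infty$ & $2^{2-n}$ & between $\Omega(n2^{-n}/\log^2n)$ and $n2^{1-n}$\\
$d=\lfloor\beta n\rfloor$, fixed $0<\beta<1/2$ & $2^{-(1-\beta+o(1))n}$ & $2^{-(1-H(\beta)+o(1))n}$\\
$n/2\le d<n$ & $2^{-(n-d)}$ & between $\frac1{4(n-d)}$ and $\frac1{n-d+1}$\\
$d=n-1$ & $1/2$ & $1/2$
\end{tabular}
\caption{Exponents for the guaranteed size of a $d$-Euclidean subprofile with $n$ voters. Here $H$ is the binary entropy function, and $o(1)$ refers to $n\to\infty$.}
\label{tab:overview}
\end{table}

Several of our tools are borrowed. Alon, Frankl and R\"odl~\cite{AFR} realize sign vectors with few sign changes by polynomials, and they count sign patterns to prove non-realizability. Building a large hierarchical set from homogeneous pairs is a familiar step in geometric Ramsey theory~\cite{APPRS}. Our averaging over sets of allowed patterns is close in spirit to the work of Fox, Grinshpun and Pach~\cite{FGP} on cliques with few colors in Gallai colorings. Most of the work goes into (iii). There we show that a minimal counterexample exhibits few patterns of disagreement, which allows us to handle a constant fraction of the voters in each step.

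Section~\ref{sec:defi} fixes the terminology. Section~\ref{sec:lower} constructs large Euclidean subprofiles, and Section~\ref{sec:upper} gives the two upper bounds. Section~\ref{sec:small} proves (iii), and Section~\ref{sec:conclude} lists open questions.

\section{Definitions and notations}\label{sec:defi}

We write $[t]\coloneqq\{1,\dots,t\}$, and $\log$ denotes the logarithm to base two. A \emph{profile} consists of a finite set $\aaa$ of alternatives and a strict linear order $\succ_i$ on $\aaa$ for each voter $i\in[n]$. Different voters may have the same order.

\begin{definition}[Euclidean sets]
A set $X\subseteq\aaa$ is \emph{$d$-Euclidean} if there are points $\px_a\in\R^d$ for $a\in X$ and $\pv_i\in\R^d$ for $i\in[n]$ such that, for all $a,b\in X$ and $i\in[n]$,
\[
 a\succ_i b\iff\|\px_a-\pv_i\|_2<\|\px_b-\pv_i\|_2 .
\]
\end{definition}

\paragraph{Separated pairs.}
Let $A,B\subseteq\aaa$ be disjoint and non-empty. A voter \emph{separates} $A$ and $B$ if she ranks all of one set above all of the other. The pair $(A,B)$ is \emph{separated} if every voter does so. Its \emph{pattern} is then the vector $s\in\{\pm1\}^n$ with $s_i=+1$ exactly when voter $i$ prefers $A$. In particular, every ordered pair of distinct alternatives has a pattern. Distances between patterns are Hamming distances.

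\begin{definition}[Separable sets]
Let $S\subseteq\{\pm1\}^n$ with $S=-S$. A set $X\subseteq\aaa$ is \emph{$S$-separable} if $|X|=1$, or if $X=A\cup B$ for a separated pair $(A,B)$ of $S$-separable sets whose pattern lies in $S$. For non-empty $A\subseteq\aaa$, let $f_S(A)$ be the largest size of an $S$-separable subset of $A$.
\end{definition}

For $S=\{\pm1\}^n$ we call $X$ \emph{group-separable}. This is the recursive form of a domain restriction due to Inada~\cite{Inada,Karpov}. The function $f_S$ is monotone under inclusion, and
\begin{equation}\label{eq:add}
 f_S(A\cup B)\ge f_S(A)+f_S(B)\quad\text{if $(A,B)$ is separated with pattern in $S$.}
\end{equation}

\paragraph{A random set of patterns.}
Choose a permutation $\pi$ of $[n]$ and a vector $\sigma\in\{\pm1\}^n$ independently and uniformly. From now on, $S$ denotes the random set
\begin{equation}\label{eq:S}
 S\coloneqq\{s\in\{\pm1\}^n \mid \text{the sequence }\sigma_1s_{\pi(1)},\dots,\sigma_ns_{\pi(n)}\text{ changes sign at most $d-1$ times}\}.
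\end{equation}
We abbreviate $W\coloneqq W(n,d)$. For fixed $s$ and $\pi$, the positions of the sign changes form a uniformly random subset of $[n-1]$. Hence $\Pr[s\in S]=W$ for every $s$. Finally, let $F(A)\coloneqq\Ex[\log f_S(A)]$.

\section{Large $d$-Euclidean subprofiles}\label{sec:lower}

This section shows that the exponent exists and proves the lower bounds in parts (i) and (ii) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:limit}
The limit $\alpha(n,d)$ exists, and $g_{n,d}(m)\ge m^{\alpha(n,d)}$ for all $m$. Furthermore, $\alpha(n+1,d+1)\ge\alpha(n,d)$.
\end{lemma}

\begin{proof}
Write $g\coloneqq g_{n,d}$. Given profiles on $\aaa_1$ and $\aaa_2$, let each voter order $\aaa_1\times\aaa_2$ lexicographically. If $X\subseteq\aaa_1\times\aaa_2$ is $d$-Euclidean, then so is each of its fibers over $\aaa_1$. So is its projection to $\aaa_1$, as one sees by picking one element from each non-empty fiber. Therefore $g(m_1m_2)\le g(m_1)g(m_2)$. Since $g$ is non-decreasing, we get $g(m)\le g(m_0)^{\lceil\log m/\log m_0\rceil}$ for all $m_0\ge2$. It follows that $\log g(m)/\log m$ converges to its infimum over $m\ge2$.

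For the last assertion, take an embedding of a set for $n$ voters in $\R^d\times\{0\}$, and consider one more voter. Change the last coordinate of her $j$-th best alternative to $-\delta j$. For small $\delta>0$, the first $n$ voters are still represented correctly. The new voter is represented by $(0,\dots,0,T)$ for large $T$. Hence $g_{n+1,d+1}(m)\ge g_{n,d}(m)$.
\end{proof}

The distant voter in this proof also appears in the two-voter embedding of Bulteau and Chen~\cite{BC}. In the next lemma all voters are distant.

\begin{lemma}\label{lem:embed}
For every set $S$ of the form \eqref{eq:S}, every $S$-separable set is $d$-Euclidean.
\end{lemma}

\begin{proof}
Put $\pw_{\pi(i)}\coloneqq\sigma_i(1,i,\dots,i^{d-1})$ for $i\in[n]$. Let $s\in S$. Placing one root at each sign change gives a polynomial of degree at most $d-1$ whose sign at $i$ is $\sigma_is_{\pi(i)}$. Its coefficient vector $\py_s$ satisfies $s_i\langle\pw_i,\py_s\rangle>0$ for all $i$.

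We show by induction that every $S$-separable set $X$ has points $\px_a\in\R^d$ with
\[
 a\succ_i b\iff\langle\pw_i,\px_a\rangle>\langle\pw_i,\px_b\rangle .
\]
This is trivial for $|X|=1$. If $X=A\cup B$ with pattern $s\in S$, take such points for $A$ and for $B$, and translate those of $A$ by a large positive multiple of $\py_s$. The comparisons inside $A$ and inside $B$ do not change, and those between $A$ and $B$ become correct.

Now let $\pv_i\coloneqq T\pw_i$. Since $\|\px_a-\pv_i\|_2^2=T^2\|\pw_i\|_2^2-2T\langle\pw_i,\px_a\rangle+\|\px_a\|_2^2$, this is a Euclidean embedding for large $T$.
\end{proof}

By Lemma~\ref{lem:embed}, every non-empty set $A$ has a $d$-Euclidean subset of size at least $2^{F(A)}$.

\begin{theorem}\label{thm:gs}
Every group-separable set $X$ satisfies $F(X)\ge W\log|X|$. In particular, it has a $d$-Euclidean subset of size at least $|X|^{W}$.
\end{theorem}

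\begin{proof}
We use induction, the case $|X|=1$ being trivial. Let $X=A\cup B$, where $(A,B)$ is a separated pair of group-separable sets with pattern $s$, and let $p\coloneqq|A|/|X|$. By monotonicity,
\[
 \log f_S(X)\ge p\log f_S(A)+(1-p)\log f_S(B).
\]
The concavity of the logarithm gives $\log(x+y)\ge p\log x+(1-p)\log y+H(p)$ for $x,y>0$. So if $s\in S$, then by \eqref{eq:add} we may add $H(p)$ to the right-hand side above. Taking expectations,
\[
 F(X)\ge pF(A)+(1-p)F(B)+W H(p)\ge W\bigl(p\log|A|+(1-p)\log|B|+H(p)\bigr)=W\log|X|.\qedhere
\]
\end{proof}

To find group-separable sets in an arbitrary profile, we treat the voters one at a time.

\begin{lemma}\label{lem:halve}
Let $A$ and $B$ be disjoint sets of size $k\ge1$. For every voter there are $A'\subseteq A$ and $B'\subseteq B$, both of size $\lceil k/2\rceil$, that she separates.
\end{lemma}

\begin{proof}
Among her $k$ best alternatives in $A\cup B$, some $x\ge k/2$ belong to the same set, say $A$. Then exactly $x$ of her $k$ worst belong to $B$.
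\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le d<n$ we have $\alpha(n,d)\ge W(n,d)/n$. If also $d\ge n/2$, then $\alpha(n,d)\ge1/(4(n-d))$.
\end{theorem}

\begin{proof}
Split a set of $2^nk$ alternatives into the better and the worse half according to voter~$1$, and apply Lemma~\ref{lem:halve} to each of the other voters in turn. This gives a separated pair of sets of size $k$. By induction on $h$, any $2^{nh}$ alternatives thus contain a group-separable set of size $2^h$. Theorem~\ref{thm:gs} yields $g_{n,d}(2^{nh})\ge2^{Wh}$, which proves the first bound.

For the second, let $t\coloneqq n-d$, so that $2t\le n$. The symmetry of the binomial coefficients gives $W(2t,t)=1/2$. By Lemma~\ref{lem:limit} and the first bound, $\alpha(n,d)\ge\alpha(2t,t)\ge1/(4t)$.
\end{proof}

\section{Profiles without large $d$-Euclidean subprofiles}\label{sec:upper}

We now prove the two upper bounds in Theorem~\ref{thm:main}(i). The first one also shows that the exponent in Theorem~\ref{thm:gs} is best possible.

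\begin{theorem}\label{thm:lex}
Let $1\le d<n$. For infinitely many $m$, there is a group-separable profile with $n$ voters and $m$ alternatives in which every $d$-Euclidean set has size at most $2^{\binom nd}m^{W}$.
\end{theorem}

\begin{proof}
Fix a linear order on $\Theta\coloneqq\{t\in\{\pm1\}^n\mid t_1=+1\}$. For an integer $q\ge2$, let $\aaa\coloneqq[q]^\Theta$, so that $m=q^{|\Theta|}$. If $t$ is the first coordinate in which $a$ and $b$ differ, let $a\succ_i b$ exactly when $t_i(a_t-b_t)>0$. These are lexicographic orders, and the pattern of $(a,b)$ is $t$ or $-t$. Any set of at least two alternatives splits into a separated pair along its first non-constant coordinate. So the profile is group-separable.

Consider an embedding of a set $X\subseteq\aaa$ in $\R^d$. After a small perturbation, the voters are in general position, and no alternative lies on any of the $\binom nd$ hyperplanes through $d$ voters. These hyperplanes cut $\R^d$ into at most $2^{\binom nd}$ open convex regions. It suffices to show that each region $R$ contains at most $m^W$ alternatives.

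For $\pz\in R$, any $d$ of the vectors $\pv_i-\pz$ are linearly independent. Let $\Sigma(\pz)$ be the set of all $s\in\{\pm1\}^n$ for which some $\py$ satisfies $s_i\langle\py,\pv_i-\pz\rangle>0$ for all $i$. By Schl\"afli's formula (see~\cite{Cover}), $n$ hyperplanes through the origin of $\R^d$ in general position form $2\sum_{i<d}\binom{n-1}i$ regions. Hence $|\Sigma(\pz)|=2^nW$.

The condition $s\in\Sigma(\pz)$ is open in $\pz$. It fails exactly when the origin is a convex combination of the vectors $s_i(\pv_i-\pz)$. In that case, by Carath\'eodory's theorem and linear independence, the origin is interior to a $d$-simplex spanned by $d+1$ of these vectors. This is an open condition too. As $R$ is connected, $\Sigma(\pz)$ is the same set $\Sigma=-\Sigma$ for all $\pz\in R$.

Let $a\ne b$ be embedded in $R$. Their midpoint $\pz$ lies in $R$, and
\[
 \|\px_b-\pv_i\|_2^2-\|\px_a-\pv_i\|_2^2=2\langle\px_a-\px_b,\pv_i-\pz\rangle .
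\]
So the pattern of $(a,b)$ lies in $\Sigma$, and $a$ and $b$ differ in a coordinate from $\Sigma\cap\Theta$. Therefore $R$ contains at most $q^{|\Sigma\cap\Theta|}=q^{W|\Theta|}=m^W$ alternatives.
\end{proof}

\begin{theorem}\label{thm:random}
For fixed $1\le d<n$, we have $g_{n,d}(m)=O(m^{1/(n-d+1)})$.
\end{theorem}

\begin{proof}
Warren's theorem~\cite{Warren} states that $p$ real polynomials of degree at most $D$ in $\ell\le p$ variables attain at most $(4eDp/\ell)^\ell$ sign vectors in $\{\pm1\}^p$. A $d$-Euclidean profile on $k$ given alternatives is determined by the signs of $n\binom k2$ quadratic polynomials in $d(k+n)$ variables. For large $k$, there are thus at most $(4enk)^{d(k+n)}\le C_1^kk^{dk}$ such profiles.

Choose the $n$ orders on $m$ alternatives independently and uniformly. The expected number of $d$-Euclidean sets of size $k$ is at most
\[
 \binom mk\frac{C_1^kk^{dk}}{(k!)^n}\le\left(\frac{C_2\,m}{k^{\,n-d+1}}\right)^{k},
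\]
where $C_1$ and $C_2$ depend only on $n$ and $d$. This is less than one as soon as $k^{n-d+1}>C_2m$.
\end{proof}

A set on which all rankings are equal or opposite is $1$-Euclidean. The Erd\H{o}s--Szekeres theorem and Lemma~\ref{lem:limit} therefore give the bound $\alpha(n,d)\ge\alpha(n-d+1,1)\ge2^{-(n-d)}$ from the introduction. With Theorems~\ref{thm:lex} and~\ref{thm:random}, we obtain $\alpha(n,1)=2^{1-n}$ and $g_{d+1,d}(m)=\Theta(\sqrt m)$ for fixed $d$.

\section{Nearly optimal subprofiles in small dimensions}\label{sec:small}

Theorem~\ref{thm:lower} loses a factor of $n$ because it halves the sets once per voter. In the plane, this loss cancels the entire gain over the Erd\H{o}s--Szekeres bound. In this section we reduce the loss to $O(\varepsilon^{-2}\log^2n)$. Throughout, $d=(1/2-\varepsilon)n\ge1$ with $\varepsilon>0$. We first show that two distant patterns rarely lie in $S$ together.

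\begin{lemma}\label{lem:pair}
If $s'$ has distance at least $r\ge1$ from both $s$ and $-s$, then $\Pr[s,s'\in S]\le4We^{-\varepsilon^2r/16}$.
\end{lemma}

\begin{proof}
Since $S=-S$, we may assume that $s$ and $s'$ have distance exactly $r$ and that $r\le n/2$. Let $Y,Y'\subseteq[n-1]$ be the positions of the sign changes in \eqref{eq:S} for $s$ and for $s'$. The set $Z\coloneqq\{i\mid s_{\pi(i)}\ne s'_{\pi(i)}\}$ is a uniformly random $r$-subset of $[n]$. Let $U$ be the set of $i\in[n-1]$ for which exactly one of $i$ and $i+1$ lies in $Z$. Then $Y'$ is the symmetric difference of $Y$ and $U$, and $Y$ is independent of $U$.

The set $U$ determines $Z$ up to complementation. Using $\sum_{i\le x}\binom ni\le(en/x)^x$ for $0<x\le n$, and $\binom nr\ge(n/r)^r$, we obtain
\[
 \Pr[|U|\le r/8]\le2(8en/r)^{r/8}(r/n)^r=2\bigl(8e(r/n)^7\bigr)^{r/8}\le2e^{-r/8}.
\]

Now fix $U$ with $u\coloneqq|U|>r/8$, and condition on $s\in S$, that is, on $|Y|\le d-1$. For $1\le w\le d-1$ we have
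\[
 \binom{n-1}{w-1}\Big/\binom{n-1}{w}=\frac{w}{n-w}\le\frac{1-2\varepsilon}{1+2\varepsilon}\le e^{-4\varepsilon}.
\]
So the conditional probability that $|Y|\le d-1-\varepsilon u$ is at most $e^{-4\varepsilon^2u}$.

If $|Y|>d-1-\varepsilon u$, then $|Y'|=|Y|+u-2|Y\cap U|\le d-1$ requires $|Y\cap U|>(1-\varepsilon)u/2$. Given $|Y|$, the variable $|Y\cap U|$ is hypergeometric with $u$ draws and mean at most $(1/2-\varepsilon)u$. By Hoeffding's inequality~\cite{Hoeffding}, it exceeds its mean by $\varepsilon u/2$ with probability at most $e^{-\varepsilon^2u/2}$. Adding the three estimates gives $\Pr[s'\in S\mid s\in S]\le4e^{-\varepsilon^2r/16}$.
\end{proof}

\begin{theorem}\label{thm:small}
There is an absolute constant $c>0$ with the following property. If $1\le d=(1/2-\varepsilon)n$ and $\varepsilon>0$, then every profile with $n$ voters and $m$ alternatives has a $d$-Euclidean set of size at least $m^{\eta W}$, where $\eta\coloneqq c\,\varepsilon^2/\log^2n$.
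\end{theorem}

\begin{proof}
Let $L\coloneqq\varepsilon^{-2}\log^2n$, so that $\eta=c/L$. All constants in $O(\cdot)$ below are absolute and independent of $c$, which we take sufficiently small. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:limit}, we may assume that $n>1/\eta$. Since $1/\eta\ge1/c$, both $n$ and $1/\eta$ are then large.

We prove that $F(\aaa)\ge\eta W\log|\aaa|$, which suffices by Lemma~\ref{lem:embed}. Suppose that this fails, and take a counterexample with $|\aaa|$ minimum. Then $|\aaa|\ge2$. For non-empty $A\subseteq\aaa$, define
\[
 \cost(A)\coloneqq\log\frac{|\aaa|}{|A|}\qquad\text{and}\qquad\varphi(A)\coloneqq\frac{f_S(A)}{f_S(\aaa)}\in(0,1].
\]
The minimality of $\aaa$ and inequality \eqref{eq:add} give, respectively,
\begin{align}
 &\Ex[-\log\varphi(A)]=F(\aaa)-F(A)\le\eta W\cost(A),\label{eq:loss}\\
 &\varphi(A)+\varphi(B)\le1\quad\text{if $(A,B)$ is separated with pattern in $S$.}\label{eq:sum}
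\end{align}
We will construct a separated pair $(A,B)$ in which both sets have cost less than $1/\eta$. This is a contradiction. Indeed, with probability $W$ its pattern lies in $S$, and then $\varphi(A)\varphi(B)\le1/4$ by \eqref{eq:sum}. Thus \eqref{eq:loss} yields $2W\le\eta W(\cost(A)+\cost(B))<2W$.

For non-empty $Q\subseteq\aaa$, let $B_s(Q)$ be the set of all $a\notin Q$ such that $(\{a\},Q)$ is separated with pattern $s$. Put
\[
 r\coloneqq\lceil16\varepsilon^{-2}\ln(128n^2)\rceil=O(\varepsilon^{-2}\log n).
\]
Our first claim says that the patterns seen from $Q$ form few clusters.

\begin{claim}\label{cl:cover}
Let $\cost(Q)\le n^2$. Then there are at most $32n^2$ Hamming balls of radius $r$ such that the sets $B_s(Q)$ with $s$ outside these balls contain at most $2^{-1/(3\eta)}|\aaa|$ alternatives in total.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:cover}]
Write $B_s\coloneqq B_s(Q)$. For real $j>0$, let $\Sigma_j$ be the set of all $s$ with $B_s\ne\emptyset$ and $\cost(B_s)\le j$, and let
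\[
 N_j\coloneqq\lceil4n^24^{\eta j}\rceil,\qquad r_j\coloneqq\lceil16\varepsilon^{-2}\ln(8N_j)\rceil .
\]
We show that $\Sigma_j$ is covered by at most $2N_j$ balls of radius $r_j$. Otherwise we can greedily choose $N_j$ patterns in $\Sigma_j$, each at distance more than $r_j$ from the others and from their negatives. For each chosen $s$, let $E_s$ be the event that $s\in S$ and $\varphi(B_s)\ge4^{-\eta j}$.

By \eqref{eq:loss} and Markov's inequality, $\Pr[\varphi(B_s)<4^{-\eta j}]\le W/2$. Hence $\Pr[E_s]\ge W/2$. By Lemma~\ref{lem:pair}, any two of these events occur together with probability at most $W/(2N_j)$. So their union has probability at least
\[
 N_j\cdot\frac W2-\binom{N_j}2\cdot\frac W{2N_j}\ge\frac{N_jW}4\ge n^24^{\eta j}W .
\]
On this union, \eqref{eq:sum} gives $\varphi(Q)\le1-4^{-\eta j}$, and thus $-\log\varphi(Q)\ge4^{-\eta j}$. Consequently $\Ex[-\log\varphi(Q)]\ge n^2W$, which contradicts \eqref{eq:loss} because $\eta<1$.

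We take the balls that cover $\Sigma_{1/\eta}$; note that $2N_{1/\eta}=32n^2$ and $r_{1/\eta}=r$. It remains to bound the total size of the sets $B_s$ of cost more than $1/\eta$. For every $j>0$, the covering gives $|\Sigma_j|\le2N_j(n+1)^{r_j}$. Therefore, for small $c$,
\[
 \log|\Sigma_j|\le O\bigl(\varepsilon^{-2}(\log n+\eta j)\log n\bigr)\le O(L)+j/2 .
\]
Group the sets according to the integer $j=\lceil\cost(B_s)\rceil$. Their total size, divided by $|\aaa|$, is at most
\[
 \sum_{j>1/\eta}|\Sigma_j|\,2^{1-j}\le2^{O(L)-1/(2\eta)}\le2^{-1/(3\eta)},
\]
since $1/\eta=L/c$.
\end{proof}

The second claim replaces Lemma~\ref{lem:halve}. It deals with a constant fraction of the voters at once.

\begin{claim}\label{cl:step}
Let $A$ and $B$ be disjoint sets of equal size $k\ge100$ and of cost at most $1/(4\eta)$. Let $I$ be a set of at least $160r$ voters. Then there are non-empty sets $A'\subseteq A$ and $B'\subseteq B$ of equal size that are separated by at least $|I|/50$ voters of $I$ and satisfy
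\[
 \cost(A')\le\cost(A)+4r+\log(3200n^2).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:step}]
Let $M\coloneqq200n$. Cut each voter's ranking of $A\cup B$ into at most $M$ consecutive blocks of size at most $\lceil2k/M\rceil$. For $z\in A\cup B$, let $Q(z)$ be the intersection of the $n$ blocks that contain $z$. These intersections partition $A\cup B$ into at most $M^n$ parts. Call $z$ \emph{good} if $|Q(z)|\ge2k/(100M^n)$. At least $99\%$ of the elements of $A\cup B$ are good, and each good $z$ satisfies
\[
 \cost(Q(z))\le\frac1{4\eta}+n\log M+\log100\le n^2 .
\]

Fix a good $z$, and take the balls of Claim~\ref{cl:cover} for $Q(z)$. From $A$ we discard, in this order:
\begin{itemize}
\item[--] the alternative $z$, if it lies in $A$;
\item[--] the other alternatives that share a block with $z$ for some voter;
\item[--] the alternatives $a$ for which the pattern of $(a,z)$ lies outside the balls.
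\end{itemize}
Each step discards at most $k/100$ alternatives. For the second step, the number is at most $n\cdot2k/M$. After it, every remaining $a$ lies in $B_s(Q(z))$, where $s$ is the pattern of $(a,z)$. So the third step discards at most $2^{-1/(3\eta)}|\aaa|\le2^{-1/(12\eta)}k$ alternatives.

Assign each remaining $a$ to one ball that contains the pattern of $(a,z)$. This forms at most $32n^2$ \emph{classes}. Discard also the classes with fewer than $k/(3200n^2)$ members. Altogether, at most $4\%$ of $A$ is discarded for $z$. We treat $B$ in the same way.

Next, choose $a\in A$, $b\in B$ and $z\in A\cup B$ independently and uniformly. We show that every voter ranks $z$ strictly between $a$ and $b$ with probability at least $0.24$. To generate the triple, draw two independent elements from $A$ and two from $B$. Select $a$ among the former, $b$ among the latter, and $z$ among the two draws left over, each uniformly. The four draws are distinct with probability at least $1-2/k\ge0.98$. Up to exchanging the two sets, the voter then ranks them as $AABB$, $ABAB$ or $ABBA$. In these cases $z$ lies between $a$ and $b$ for $4$, $2$ and $2$ of the $8$ selections, respectively.

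The probability that $z$ is not good, or that $a$ or $b$ is discarded for $z$, is at most $0.09$. By averaging, we can therefore fix a good $z$ and undiscarded $a$ and $b$ such that the set
\[
 D\coloneqq\{i\in I\mid\text{voter $i$ ranks $z$ between $a$ and $b$}\}
\]
has size at least $|I|/10\ge16r$. For every $a'$ in the class of $a$, the patterns of $(a',z)$ and $(a,z)$ differ in at most $2r$ voters. The same holds for the class of $b$.

Choose $D_1\subseteq D$ of size $\lfloor|D|/2\rfloor$ uniformly. It avoids any given set of at most $2r$ voters with probability at least $4^{-2r}$. Indeed, when these voters are examined one by one, each lies outside $D_1$ with conditional probability at least $(|D|/2-2r)/|D|\ge1/4$. So we can fix $D_1$ and a set $A'$, consisting of at least a $2^{-4r}$ fraction of the class of $a$, such that every voter in $D_1$ ranks all of $A'$ on the same side of $z$ as $a$.

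Since $|D_1|\ge8r$, the same argument applies to $D_1$ and the class of $b$. It gives $D_2\subseteq D_1$ of size $\lfloor|D_1|/2\rfloor$ and a corresponding set $B'$. Every voter in $D_2$ ranks $A'$ and $B'$ on opposite sides of $z$, and $|D_2|=\lfloor|D|/4\rfloor\ge|D|/5\ge|I|/50$. Both sets have size at least $2^{-4r}k/(3200n^2)$. We finish by shrinking the larger one to the size of the smaller.
\end{proof}

We now construct the separated pair. Start with any two disjoint sets $A$ and $B$ of size $\lfloor|\aaa|/2\rfloor$; their cost is less than $2$. Let $I$ always denote the set of voters who do not separate the current pair. While $|A|\ge100$ and $|I|\ge160r$, replace the pair using Claim~\ref{cl:step}. A voter who separates a pair continues to do so when the sets shrink. Hence each step multiplies $|I|$ by at most $49/50$, and there are $O(\log n)$ steps. Each step adds $O(\varepsilon^{-2}\log n)$ to the cost. The cost thus remains $O(L)$, which is at most $1/(4\eta)$ for small $c$, so the claim is always applicable.

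If the process ends with $|A|<100$, keep one alternative from each set. This adds less than $7$ to the cost. Otherwise $|I|<160r$, and we apply Lemma~\ref{lem:halve} to each voter in $I$. This adds less than $160r$. In both cases we obtain a separated pair of sets of cost $O(L)$, which is less than $1/\eta$. This is the desired contradiction.
\end{proof}

Lemma~\ref{lem:limit} and Theorems~\ref{thm:lower}--\ref{thm:small} together prove Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclude}

Our bounds locate the threshold at $d=n/2$, but they leave three gaps. First, is $\alpha(n,d)=1/(n-d+1)$ whenever $n/2\le d<n$? The smallest open case has four voters in the plane, where $1/4\le\alpha(4,2)\le1/3$. Second, can the factor $\log^2n$ be removed from Theorem~\ref{thm:small}? In particular, is $\alpha(n,2)=(1+o(1))\,n2^{1-n}$? Last, when $d$ is only slightly below $n/2$, the ratio of our upper and lower bounds can be of order $n$. Closing this gap would show how the worst profiles change from hierarchical to random.

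\end{document}
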